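# Training Instabilities Create a Second Edge of Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** At the edge of stability, the oscillations of gradient descent (GD) hold the sharpness at $2/\eta$. Wang and Roberts proposed that they also flatten curvature of higher order, and modeled this with a postulated random walk. We derive such a bias from the iteration itself and show that it is a second constraint.

We work near a manifold of flattest minima, at a learning rate close to their threshold. There the sign of a fourth-order coefficient decides whether oscillations saturate or blow up. Earlier analyses take this sign as given. We prove that training enforces it. From a slightly positive value, one instability reflects the coefficient to the safe side. Under a weak objective that pushes it upward, GD follows the gradient flow projected onto the safe region.

With label noise, training descends an explicit free energy. The constraint remains hard, and its Lagrange multiplier is carried by rare, large spikes. With polynomially small noise of any order, GD can be captured by both edges at once. Similar edges exist at every even order.

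**Highlights**

- Instabilities provably cap a fourth-order curvature coefficient at zero.
- GD and label-noise SGD follow explicit constrained flows.
- Loss spikes act as the Lagrange multiplier of the new constraint.
- In a batch-normalized classifier, the constraint bounds the kurtosis of the learned feature.

**Keywords:** training instabilities; edge of stability; higher-order curvature; flatness bias; loss spikes.

## 1. Introduction

Neural networks are routinely trained at learning rates for which a quadratic model predicts divergence [2]. The accepted explanation is *self-stabilization*: oscillation along the sharpest direction pushes the sharpness back to $2/\eta$ [3, 4]. This theory yields one implicit constraint, and it concerns second derivatives.

Wang and Roberts [1] argue that more happens. In their experiments, an instability ends just after the higher-order curvature along the sharpest direction collapses. They propose a lasting bias toward small *higher-order curvature moments*. Their theorems concern a random walk postulated for these moments. It has remained open whether GD itself has such a bias, on which quantity it acts, and how far it goes.

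We answer these questions near the flattest minima, where sharpness cannot be reduced further. Sec. 3 identifies the relevant quartic coefficient $U_2$ and shows that flattening it resolves an instability.

Sec. 4 contains the main result, Thm. 4.3. Over the time in which the parameters move a distance of order one, the iterates converge to a gradient flow constrained by
$$U_2\le0 .$$
We call the boundary $\{U_2=0\}$ the *second edge of stability*. The theorem covers noiseless GD, label-noise SGD and slightly perturbed GD, in any dimension and codimension. The constraint changes the trajectory at leading order, and cubic approximations of the loss cannot detect it.

Sec. 5 applies the theorem to batch-normalized networks. All proofs are in App. B.

## 2. Background

**Sharpness and self-stabilization.** GD iterates $\theta_{t+1}=\theta_t-\eta\nabla L(\theta_t)$. A minimum is linearly unstable when the largest Hessian eigenvalue $\lambda$ exceeds $2/\eta$. An oscillation of amplitude $x$ then exerts a mean force $-\frac12x^2\nabla\lambda$. The *central flow* [4] models the outcome as gradient flow constrained by $\lambda\le2/\eta$.

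**The sign of the quartic term.** At an isolated minimum just past the threshold, small oscillations settle on a two-cycle if a certain combination of third and fourth derivatives is negative. They escape if it is positive [6, 7]. Our $U_2$ is this combination.

**Label noise.** Perturbing the labels at each step adds gradient noise whose covariance, at a minimizer, is proportional to the Hessian. Below the threshold, this noise regularizes a function of the Hessian eigenvalues [14, 15].

**Related work.** App. A compares our results with the literature and credits the tools we use.

## 3. Higher-Order Curvature under Instabilities

### 3.1 Conceptual motivation and problem setting

Take $L(x,y)=x^2+yx^4$ and $\eta=1$. Every minimum $(0,y)$ has sharpness $2$, and GD reads
$$x\mapsto-x(1+4yx^2),\qquad y\mapsto y-x^4 .$$
If $y>0$ were frozen, the oscillation would blow up. Instead it lowers $y$.

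Now take $L=(1+y)x^2-yx^4$. A small oscillation lowers $y$ and therefore *raises* the quartic coefficient. The force on sharpness dominates whenever it is present. A bias on higher-order curvature must therefore be sought where sharpness is nearly stationary.

We consider losses
$$L_\nu=L+\nu L_1+\nu^2L_2,\qquad\nu\to0,$$
where $L,L_1,L_2$ are $C^\infty$ on an open subset of $\mathbb R^d$. The term $L$ creates a valley, and the others drive slow learning along it.

**Condition 3.1 (Standing conditions).**

- **(C1)** *Valley:* $M$ is a smooth submanifold of critical points of $L$, on which $L$ and $L_1$ are constant. For $p\in M$, the Hessian $H=\nabla^2L(p)$ is positive semidefinite with kernel $T_pM$.
- **(C2)** *One sharpest direction:* the top eigenvalue $\lambda$ of $H$ is simple, with a smooth unit eigenvector $v$. The other nonzero eigenvalues are $\lambda_2,\dots,\lambda_k$.
- **(C3)** *Flattest minima:* $\lambda\ge2$ on $M$, and $N=\{\lambda=2\}$ is a submanifold. The Hessian of $\lambda|_M$ is nondegenerate transversally to $N$. The case $N=M$ is allowed.
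- **(C4)** *Regular edge:* the function $U_2$ in (3) satisfies $\nabla U_2\ne0$ on $\{U_2=0\}\subset N$.

The value $2$ is a normalization of the loss, which makes the threshold learning rate $1$. We write $\eta=1+\delta$. Gradients of functions on $N$ are taken along $N$.

Let $\pi$ be the nearest-point projection onto $M$. The *amplitude* of an iterate is
$$x_t=\langle\theta_t-\pi(\theta_t),\,v(\pi(\theta_t))\rangle .$$

### 3.2 The curvature profile

Wang and Roberts measure higher-order curvature by the even, non-quadratic part of the loss along $v$. The quantity that governs GD is similar, but it lets the center and the direction of the oscillation adjust.

**Definition 3.2 (Profile).** For $p\in M$ near $N$ and small $x$, let
$$\mathcal A(m,h)=\frac{L_\nu(m+h)+L_\nu(m-h)}2-\frac{|h|^2}\eta,\qquad F(p,x)=\min_{m-p\,\perp\,T_pM}\ \max_{\langle h,v(p)\rangle=x}\mathcal A(m,h),\tag1$$
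where the saddle point is taken near $(p,0)$.

This saddle point is nondegenerate, so $F$ is smooth and even in $x$. Let $b=D^3L[v,v,\cdot]$, let $H^+$ be the pseudoinverse of $H$, and take $\delta=\delta_1\nu$. Expanding $\mathcal A$ and completing the square in $m-p$ gives, for $p\in N$,
$$F(p,x)=\mathrm{const}(\nu)+\nu^2U_0+\nu U_1x^2+U_2x^4+O\big((\nu+x^2)^3\big),\tag2$$
where
$$\begin{aligned}U_0&=L_2-\tfrac12\langle\nabla L_1,H^+\nabla L_1\rangle,\\ U_1&=\delta_1+\tfrac12D^2L_1[v,v]-\tfrac12\langle b,H^+\nabla L_1\rangle,\\ U_2&=\tfrac1{24}D^4L[v,v,v,v]-\tfrac18\langle b,H^+b\rangle .\end{aligned}\tag3$$

Here $U_0$ is the slow objective. The coefficient $U_1$ is the rescaled excess of the sharpness over $2/\eta$, so $\{U_1=0\}$ is the usual edge. The coefficient $U_2$ is the quartic curvature.

### 3.3 Resolution of an instability through flattening

**Proposition 3.3 (Quartic catapult).** *Assume Cond. 3.1, let $\nu=\delta=0$, and let $q\in N$ satisfy $U_2(q)=0$. Suppose that $p_0\in N$ is close enough to $q$, that $u=U_2(p_0)>0$, and that $0<|x_0|\le u^2$. Then GD from $p_0+x_0v(p_0)$ converges to a point $p_\infty\in N$, and*
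$$U_2(p_\infty)=-u+O(u^2),\qquad\max_t|x_t|=\frac{2u}{|\nabla U_2(p_0)|}+O(u^2).$$

Proof in App. B.3. The initial and final minima have the same sharpness. The instability is resolved by a change in higher-order curvature.

## 4. The Second Edge of Stability

### 4.1 Three training regimes

We study
$$\theta_{t+1}=\theta_t-(1+\delta)\nabla L_\nu(\theta_t)+\nu\sqrt{T_\nu}\,\zeta_t .\tag4$$
The $\zeta_t$ are martingale differences, uniformly bounded while $\theta_t$ lies in a compact set. Their conditional covariance $\Sigma(\theta_t,\nu)$ is a continuous function. The *temperature* is $T=\lim T_\nu$. We start from
$$\theta_0=p_0+O(\sqrt\nu),\qquad p_0\in N,\qquad U_2(p_0)<0 .$$

**Condition 4.1 (Regimes).** One of the following holds.

- **(GD)** *No noise:* $T_\nu=0$ and $L_1=0$. Also $\delta/\nu\to\delta_1\ge0$, $\delta/\nu^2\to\infty$, and $|x_0|\ge c\sqrt\nu$ for some $c>0$.
- **(SGD)** *Label noise:* $T_\nu=T>0$, $\delta=\delta_1\nu$, and $\Sigma(\cdot,0)=H$ on $M$.
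- **(PGD)** *Small perturbations:* $T_\nu=\nu^r$ for some $r>0$, $\delta=\delta_1\nu$, $N=M$, and $v^\top\Sigma(\cdot,0)v>0$ on $M$. For some $\varkappa>0$, the function $\omega=U_1-\varkappa U_2$ satisfies $\omega(p_0)\ge0$ and
$$\langle\nabla\omega,\nabla U_0\rangle<0,\qquad\langle\nabla\omega,\nabla U_2\rangle<0\qquad\text{on }M .$$

The exponent $r$ may be arbitrarily large. Cor. 4.6 shows how the condition on $\omega$ arises from progressive sharpening.

### 4.2 The limiting flow

Put
$$f_p(a)=U_1(p)a^2+U_2(p)a^4,\qquad W=-\tfrac12\sum_{i=2}^k\log(2-\lambda_i).$$

**Definition 4.2 (Flattening flow).** An absolutely continuous path $p(\tau)$ in $N\cap\{U_2\le0\}$ is a *flattening flow* if, for almost every $\tau$,
$$\dot p=-\nabla U_0-T\nabla W-c_1\nabla U_1-c_2\nabla U_2,\qquad c_1=\int a^2d\mu_\tau,\quad c_2=\int a^4d\mu_\tau+\beta .\tag5$$
Here $c_1,c_2$ are locally integrable, $\beta(\tau)\ge0$, and $\beta\,U_2(p)=0$. If $T>0$, the probability measure $\mu_\tau$ has density proportional to $e^{f_{p(\tau)}/T}$. If $T=0$, it is supported on the maximizers of $f_{p(\tau)}$.

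This is a subgradient flow of the free energy $U_0+TW+\Phi_T(U_1,U_2)$, where
$$\Phi_T(u_1,u_2)=T\log\int e^{(u_1a^2+u_2a^4)/T}da,\qquad\Phi_0(u_1,u_2)=\sup_a\,(u_1a^2+u_2a^4).$$
The function $\Phi_T$ is convex and nondecreasing in each curvature coefficient. It equals $+\infty$ when $u_2>0$.

**Theorem 4.3 (Second edge of stability).** *Assume Conds. 3.1 and 4.1. There is a unique maximal flattening flow from $p_0$. It exists for all time unless it leaves every compact subset of $N$. For every $\tau_*$ in its interval of existence,*
$$\max_{t\le\tau_*/\nu^2}\big|\theta_t-p(\nu^2t)\big|\to0\tag6$$
*in probability as $\nu\to0$. For each $j$ for which the path determines $c_j$, also*
$$\nu^2\sum_{t\le\tau_*/\nu^2}(x_t^2/\nu)^j\to\int_0^{\tau_*}c_j\,d\tau .\tag7$$

Proof in App. B.4. Boundedness of the iterates is part of the conclusion.

### 4.3 Consequences

The first consequence is fully deterministic.

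**Corollary 4.4 (Projected gradient flow).** *In regime (GD), write the loss as $L+\varepsilon R$ with $\varepsilon=\nu^2$. If $\varepsilon\ll\delta\ll\sqrt\varepsilon$, then GD follows the gradient flow of $R$ projected onto $N\cap\{U_2\le0\}$. If $\delta/\sqrt\varepsilon\to\delta_1>0$, it follows the gradient flow of $R+\delta_1^2/(4|U_2|)$ on $\{U_2<0\}$.*

With label noise, the free energy is smooth across the first edge wherever $U_2<0$. The second edge remains a hard wall, even where the sharpness is below $2/\eta$.

**Corollary 4.5 (Spikes are the multiplier).** *In regime (SGD),*
$$\lim_{A\to\infty}\ \lim_{\nu\to0}\ \sum_{t\le\tau_*/\nu^2}x_t^4\,\mathbf 1\{|x_t|>A\sqrt\nu\}=\int_0^{\tau_*}\beta\,d\tau,$$
*with the inner limit in probability. At almost every time on the second edge, $\mu_\tau$ is Gaussian and $\beta=c_2-3c_1^2$.*

Whenever the constraint exerts a force, the run therefore contains spikes much larger than its typical oscillation. They occupy a vanishing fraction of the steps and change the trajectory at order one.

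Both edges can also be active together.

**Corollary 4.6 (Capture by both edges).** *Let $N=M$, with the noise and learning rate of (PGD). Suppose that $U_1(q)=U_2(q)=0$ and that $\nabla U_1(q),\nabla U_2(q)$ are independent. Near $q$, write the projection of $-\nabla U_0$ onto their span as $c_1^*\nabla U_1+c_2^*\nabla U_2$. Assume that, at $q$,*
$$\langle\nabla U_1,\nabla U_0\rangle<0,\qquad c_1^*>0,\qquad c_2^*>(c_1^*)^2 .$$
*Then Thm. 4.3 applies in a neighborhood of $q$, for every $p_0$ close enough to $q$ with $U_2(p_0)<0\le U_1(p_0)$. The flow reaches $\{U_1=U_2=0\}$ in time $O(|p_0-q|)$. While it remains in the neighborhood, it then follows the gradient flow of $U_0$ on this set, with $c_j=c_j^*$.*

Proofs of the corollaries are in App. B.5. The first inequality above is progressive sharpening. By (7), the time variance of $x_t^2/\nu$ over short intervals is then $c_2^*-(c_1^*)^2>0$. GD keeps bursting and does not track a two-cycle.

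For example, take $\eta=1$ and
$$L_\nu=(1+\nu y_1)x^2+y_2x^4-\nu^2(y_1+2y_2+y_3).$$
A constraint on sharpness alone stops $y_1$ at zero and lets $y_2$ grow without bound. By Cor. 4.6, perturbed GD stops both at zero and continues along $y_3$.

### 4.4 Edges of every order

**Theorem 4.7.** *Let $K\ge3$. Let $L_\nu$ be a smooth family such that $L_0$ satisfies (C1)–(C3) with $N=M$. Suppose that, at $\delta=\delta_1\nu^{K-1}$,*
$$F=\mathrm{const}(\nu)+\sum_{j=0}^K\nu^{K-j}U_j(p)x^{2j}+O\big((\nu+x^2)^{K+1}\big),$$
*and that $\nabla U_K\ne0$ on $\{U_K=0\}$. Use the noise $\sqrt{T_\nu\nu^K}\zeta_t$, the clock $\tau=\nu^Kt$, and the profile $f_p(a)=\sum_{j\ge1}U_ja^{2j}$. In (5), include every term $c_j\nabla U_j$, with $c_j=\int a^{2j}d\mu_\tau+\beta\mathbf 1\{j=K\}$.*

*Then Thm. 4.3 holds in regime (SGD) with the constraint $U_K\le0$, from any $p_0$ with $U_K(p_0)<0$. It holds without noise if $U_1\equiv\delta_1$, $U_2=\dots=U_{K-1}=0$, $\delta/\nu^{K-1}\to\delta_1$, $\delta/\nu^K\to\infty$, and $|x_0|\ge c\sqrt\nu$.*

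Proof in App. B.4.

## 5. The Second Edge in Batch-Normalized Networks

Normalization fixes the second moment of a feature and leaves its higher moments free. This produces Cond. 3.1.

Let $z_i(\vartheta)$, $1\le i\le n$, be the batch-normalized scalar outputs of any smooth network, so that $\frac1n\sum z_i^2=1$. Use the logits $o+\gamma z_i(\vartheta)$ with a fixed offset $o$, and train $(\gamma,\vartheta)$ with the logistic loss. Let $\bar y=(1+e^{-o})^{-1}$, and let the targets be $y_i=\bar y+\nu e_i$, a weak signal around this base rate. Put
$$\sigma^2=\bar y(1-\bar y),\qquad\kappa_j=\tfrac1n\sum z_i^j,\qquad\varrho=\tfrac1n\sum e_iz_i .$$

After the loss is multiplied by $2/\sigma^2$, conditions (C1)–(C3) hold with $M=N=\{\gamma=0\}$. The third and fourth derivatives of $\log(1+e^u)$ at $o$ are $\sigma^2(1-2\bar y)$ and $\sigma^2(1-6\sigma^2)$. Hence (3) gives
$$U_0=-\frac{\varrho^2}{\sigma^4},\qquad U_1=\delta_1+\frac{(1-2\bar y)\kappa_3\varrho}{\sigma^2},\qquad U_2=\frac{(1-6\sigma^2)\kappa_4-3(1-4\sigma^2)\kappa_3^2}{12}.$$

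Sard's theorem, applied to $\kappa_3^2/\kappa_4$, gives (C4) for almost every $\bar y$. Adding independent random signs of size proportional to $\nu$ to the targets gives regime (SGD).

For imbalanced classes with $\sigma^2<1/6$, Thm. 4.3 thus confines feature learning to
$$\kappa_4\le\frac{3(1-4\sigma^2)}{1-6\sigma^2}\,\kappa_3^2 ,$$
provided that the inequality is strict initially. The slow objective rewards correlation with the labels, and the instabilities bound the kurtosis of the feature in terms of its skewness.

## 6. Conclusion

Training instabilities do flatten higher-order curvature, as Wang and Roberts proposed. Near the flattest minima, the mechanism is a signed force $-x^4\nabla U_2$, and no random walk is needed. This force creates a second edge of stability, which training maintains by adjusting the fourth moment of its oscillation.

The results have clear limits. They need a family of nearly equally sharp minima along which $U_2$ varies, a simple top eigenvalue, and a learning rate near the threshold. They are asymptotic and give no rates. Cor. 4.6 uses small perturbations, and we do not claim it in exact arithmetic. We make no claim about generalization.

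The theory also suggests a measurement. With label noise near the threshold, excess kurtosis in the oscillation should appear when $U_2$ reaches zero.

## Appendix A. Related Works

**Self-stabilization.** Damian, Nichani and Lee [3] derived the feedback between oscillation and sharpness. Cohen et al. [4] averaged it into the central flow. Berthier [5] derived that flow formally in a sharp valley and computed the slow change in the energy of its fluctuations. In these works the slow motion has one constraint. Here a second constraint acts at leading order.

**Beyond quadratic losses.** The sign criterion on $U_2$ is due to Chen and Bruna [6] in one dimension and to Mulayoff and Stich [7] in general. Gan [8, 9] obtains convergence from conditions of this type. MacDonald and Vidal [10] study large-step GD near a manifold of flat minima. We treat the set where the criterion degenerates, and prove that training does not cross it. Prop. 3.3 is a quartic analogue of the catapult of Lewkowycz et al. [11].

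**Variational structure.** The function $\mathcal A$ is the centered form of Litman's edge coupling [12]. Regis [13] relates its min–max points to stable two-cycles. We use it to identify a normal form, including where no stable two-cycle exists.

**Noise.** The term $W$ is the label-noise regularizer of Damian, Ma and Lee [14], restricted to the stable modes. Li, Wang and Arora [15] treat small learning rates. Liao et al. [16] study how noise changes the sharpness at the first edge. We know of no earlier limit theorem with a constraint on fourth-order curvature.

**Tools.** Normal forms at partially hyperbolic fixed points go back to Takens [17]. We average with occupation measures, as in Kurtz [18]. The escape of a fourth moment to infinity is familiar from maximum-entropy closures [19]. The versions we need are proved below.

## Appendix B. Proofs

### B.1 Proof Outlines

We treat all $K\ge2$ together. Write $U=U_K$ and $Z=\lambda-2$, so that $Z\equiv0$ if $K\ge3$.

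**Reduction.** App. B.2 reduces (4) to a recursion for a base point, an amplitude and the excess sharpness $Z$. Prop. 3.3 follows by summing this recursion.

**Theorems 4.3 and 4.7.** Large amplitudes either decay or lower $U$, which bounds their $2K$-th moment. The amplitude therefore has a limiting distribution. No such distribution can exist where $U>0$, so the constraint holds. The part of the moment that escapes to infinity becomes the multiplier $\beta$. The balance of the squared amplitude places it on $\{U=0\}$.

### B.2 The Reduced Recursion

Define
$$\hat F(p,x)=\sum_{j=0}^K\nu^{K-j}U_j(p)x^{2j}+(\delta-\delta_1\nu^{K-1})x^2,$$
with the $U_j$ extended to $M$ as Taylor coefficients of $F$. Fix a compact set $\mathcal K\subset N$ and an integer $n\ge K+1$. A prime on a coordinate denotes its value after one noiseless step.

**Lemma B.1 (Normal form).** *Near $\mathcal K$ there are coordinates $(P,X,w)$, smooth in $(\theta,\nu,\delta)$, with $P\in M$, $X\in\mathbb R$ and $w\perp T_PM\oplus\mathbb Rv$. Put $s=X^2$, $\rho=\nu+s$ and $Z=Z(P)$. If $|w|^2=O(\rho)$ and $\delta=O(\nu^{K-1})$, then for some $\gamma<1$,*
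$$P'=\mathcal P(P,s)+O(\rho^n),\qquad X'=-X\,\mathcal X(P,s)+O(\rho^n),\qquad|w'|\le\gamma|w|+O(\rho).$$
*The maps $\mathcal P,\mathcal X$ are smooth, also in $(\nu,\delta)$, and*
$$\begin{aligned}\mathcal P&=P-\tfrac12s\nabla_MZ-\nabla_M\hat F+O(\sqrt Z\rho^K+\rho^{K+1}),\\ \mathcal X&=1+Z+\partial_x\hat F/X+O(\sqrt Z\rho^{K-1}+\rho^K).\end{aligned}\tag{B1}$$
*The amplitude is $X+O(\rho)$. At $\nu=\delta=0$ and on $M$, $DX=v^\top$ and $DP$ is the orthogonal projection onto $TM$. On $N$, moreover, $\frac12\sum_{i,j}H_{ij}\partial_i\partial_jP=-\nabla_MW$.*

*Proof.* Give $x$ and $w$ weight $1$, $\nu$ weight $2$, and $\delta$ weight $2K-2$. Write $O_j$ for a smooth function whose Taylor terms all have weight at least $j$. Since $\partial_\delta F=|h|^2/\eta^2$,
$$F=\mathrm{const}+\tfrac12Zx^2+\hat F+O_{2K+2}.$$

**Step 1: the saddle surface.** At the saddle point in (1), $m=p+O_2$ is even in $x$ and $h=xv+O_3$ is odd. The saddle equations say that $\nabla_m\mathcal A\in T_pM$ and $\nabla_h\mathcal A=(\partial_xF)v$.

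Differentiating $\langle h,v\rangle=x$ in $p$ gives $\langle v,d_ph\rangle=O_3$. Therefore
$$\nabla_MF=(I+O_2)\nabla_m\mathcal A+(\partial_xF)\,O_3 .$$
Put $\Theta(p,x)=m+h$. Since $\nabla L_\nu(m+h)=\nabla_m\mathcal A+\nabla_h\mathcal A+2h/\eta$, one GD step sends $\Theta(p,x)$ exactly to
$$\Theta(p,-x)-\eta\nabla_m\mathcal A-\eta(\partial_xF)v .\tag{B2}$$

Use the coordinates $\theta=\Theta(p,x)+w$. They satisfy $p=\pi(\theta)+O_3$. On $\{w=0\}$ we thus have $dp[v]=O_2$, $dx[v]=1+O_1$ and $dw[v]=O_1$. For $w=0$, formula (B2) gives
$$p'=p-\tfrac12x^2\nabla_MZ+O_3 .\tag{B3}$$
If also $p\in N$, then $\nabla_m\mathcal A=O_{2K}$ and $\partial_xF=O_{2K-1}$, and (B2) gives
$$p'=p-\nabla_M\hat F+O_{2K+1},\qquad x'=-x-\partial_x\hat F+O_{2K},\qquad w'=O_{2K}.\tag{B4}$$

**Step 2: removing nonresonant terms.** The weight-one part of the map is $J_p(x,w)=(-(1+Z)x,(I-H)w)$. Write $p'=\pi(p+\xi)$ with $\xi\in T_pM$, so that $\xi=O_2$.

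For $j=2,\dots,2n$ in turn, substitute $p\mapsto\pi(p+g_1)$ and $x\mapsto x+g_2$, and project $w$ onto the new fiber. Here $g_1,g_2$ are polynomials of weight $j$ with coefficients smooth in $p$. Terms of lower weight do not change. The weight-$j$ parts of $\xi$ and $x'$ change by
$$g_1\circ J_p-g_1\qquad\text{and}\qquad g_2\circ J_p+(1+Z)g_2 .$$

On $N$, and hence near $N$, both operators are invertible on terms containing $w$, because $I-H$ contracts $w$. The first is also invertible on $w$-free terms odd in $x$. The second is invertible on $w$-free terms even in $x$. We remove all these terms.

Each substitution preserves (B3) and (B4), for the following reasons.

- One that contains $w$ is the identity on $\{w=0\}$. At the image point it has size $|w'|O_1$.
- A $w$-free one whose weight is at least that of the corresponding error in (B4) is absorbed in that error.
- A $w$-free one of lower weight has coefficients that vanish on $N$, by (B4). Starting from $N$, its size at the image point is $O_{2K}O_2$.
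- A $w$-free $g_1$ has weight at least $3$, so it does not affect (B3).

Call the final coordinates $(P,X,w)$. Through weight $2n$, $P'$ is even in $X$, $X'$ is odd, and neither depends on $w$. Parity improves the errors in (B4) by one weight. Coefficients that vanish on $N$ are $O(\sqrt Z)$, by (C3). This proves (B1).

**Step 3: derivatives.** The first derivatives and the formula for the amplitude follow from the construction. So does $P(p+tv)=p+O(t^3)$.

Let $p\in N$, and let $v_i$ be a unit eigenvector for $\lambda_i$, $i\ge2$. One step from $p+tv_i$ changes $P$ by $O(t^3)$. The coefficient of $t^2$ gives
$$\lambda_i(2-\lambda_i)\,D^2P[v_i,v_i]=-DP\;D^3L[v_i,v_i,\cdot].$$
Divide by $2(2-\lambda_i)$ and sum over $i$. ∎

Let $Q_t$ be the point of $N$ nearest to $P_t$. Put
$$a_t=(-1)^tX_t/\sqrt\nu,\qquad U_t=U(Q_t),\qquad\varsigma^2=T_\nu\nu^K .$$
For a small constant $r_0$, let $t_*$ be the first time at which $\nu^Kt\ge\tau_*$, or $Q_t\notin\mathcal K$, or $\max(s_t,Z_t,U_t)>r_0$. Sums run over $t<t_*$. We write $\Delta$ for a one-step increment and $\mathbb E_t$ for conditional expectation.

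Before $t_*$, the ratio $\rho_{t+1}/\rho_t$ is close to $1$, and $\varsigma=O(\nu)$. Induction therefore gives $|w_t|^2=O(\rho_t)$, so Lemma B.1 applies at every step.

Let $o_t(1)$ denote a bounded quantity that tends to zero uniformly with $\rho_t+Z_t$. Let $e_t$ denote an error of the form $O(s_tZ_t+s_t^{K+1})+\nu^Ko_t(1)$.

**Lemma B.2 (Reduced recursion).** *For $t<t_*$,*
$$\begin{aligned}\Delta Q&=-\nabla\hat F(Q,X)-\varsigma^2\nabla W+e_t+\Delta M^Q,\\ \Delta s&=2X\partial_x\hat F(Q,X)+2\varsigma^2+e_t+\Delta M^s,\\ \Delta Z&=-k_t\,sZ+O(s^{K+1})+\nu^Ko_t(1)+\Delta M^Z,\end{aligned}\tag{B5}$$
*where $0<c\le k_t\le C$. The martingale increments $\Delta M$ are $O(\varsigma)$. Their conditional variances are $\nu^K$ times a bounded quantity that tends to zero with $\rho_t$. For bounded $a_t$,*
$$a_{t+1}=(1+Z)a+\nu^{K-1}\big[f_Q'(a)+O(\sqrt Z|a|)+o(1)\big]+n_t,\tag{B6}$$
*where $\mathbb E_tn_t=0$, $n_t=O(\varsigma/\sqrt\nu)$, and $\mathbb E_tn_t^2=T_\nu\nu^{K-1}(v^\top\Sigma v+o(1))$. In the noiseless regime, whenever $|X_t|\ge\nu$,*
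$$s_{t+1}\ge s_t\big(1+Z+4\delta+4KUs^{K-1}-C\rho^K\big).\tag{B7}$$

*Proof.* By (C3), $|\nabla_MZ|^2$ is comparable to $Z$. The component of $\nabla_MZ$ along $T_QN$ is $O(Z)$. Insert (B1), and use
$$\sqrt Z\,s^K\le\epsilon\,sZ+\epsilon^{-1}s^{K+1}.$$
This gives the noiseless terms of (B5) and (B6). For (B7), use $C\sqrt Z\rho^{K-1}\le Z+C^2\rho^K$.

For the noise, expand each coordinate to second order in $\varsigma\zeta_t$ and use the derivatives in Lemma B.1. In (SGD), $DP\,\Sigma=0$ on $M$, which gives the variance bounds for $Q$ and $Z$. In (PGD) they follow from $T_\nu\to0$. In both, $\Delta M^s=O(\varsigma\sqrt\rho)$. ∎

### B.3 Proof of the Quartic Catapult, Proposition 3.3

Here $K=2$ and $\rho=s$. Let $G=|\nabla U(p_0)|^2$ and $\sigma_t=\sum_{r<t}s_r^2$.

Consider the times for which $\sigma_t\le3u/G$, $s_t+Z_t\le C_1u^2$ and $|Q_t-p_0|\le C_1u$. The last line of (B5) gives $Z_t+\sum_{r<t}s_rZ_r=O(u^3)$. The first two lines then give
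$$|Q_t-p_0|\le\sqrt G\,\sigma_t+O(u^2),\qquad U_t=u-G\sigma_t+O(u^2),\qquad s_t=8u\sigma_t-4G\sigma_t^2+O(u^3).$$
Since $s_t\ge0$, we get $\sigma_t\le2u/G+O(u^2)$. For large $C_1$ and small $u$, the assumed bounds therefore hold for all time.

It follows that $s_t\to0$ and that $Q_t$ and $Z_t$ converge. By (B7), $s_t>0$ for all $t$, and a positive limit of $Z_t$ would make $s_t$ grow. So $\theta_t$ converges to a point of $N$.

The formula for $s_t$ leaves two possibilities: $\sigma_\infty=O(u^2)$, or $\sigma_\infty=2u/G+O(u^2)$. In the first, $U_t\ge u/2$ throughout, so (B7) makes $s_t$ increasing. This is impossible. The second gives $U_\infty=-u+O(u^2)$ and $\max s_t=4u^2/G+O(u^3)$. ∎

### B.4 Proof of the Second Edge, Theorems 4.3 and 4.7

#### Auxiliary Results

**Lemma B.3 (Uniqueness).** *Two flattening flows with the same initial point coincide.*

*Proof.* Write $\mathbf U=(U_1,\dots,U_K)$. The vector $c=(c_j)$ is a subgradient of $\Phi_T$ at $\mathbf U(p)$. For the moments of $\mu_\tau$, this is Jensen's inequality if $T>0$ and the definition of a maximizer if $T=0$. Adding $\beta$ preserves it, because $\beta U_K=0$ and $\Phi_T=\infty$ when $u_K>0$.

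For two flows we therefore have $\langle c-\tilde c,\mathbf U(p)-\mathbf U(\tilde p)\rangle\ge0$. Also
$$\langle\nabla U_j(p),p-\tilde p\rangle=U_j(p)-U_j(\tilde p)+O(|p-\tilde p|^2).$$
Hence $\frac d{d\tau}|p-\tilde p|^2\le C(1+|c|+|\tilde c|)|p-\tilde p|^2$, and Grönwall's inequality applies. ∎

From here on, $o(1)$ terms in summed estimates tend to zero in probability, uniformly in time.

**Lemma B.4 (Bounds on bursts).** *There are constants $\Lambda_1,\Lambda\ge1$ such that, for small $r_0$, the quantities $\tilde s=s+\Lambda_1Z$ and $u=U+\Lambda\tilde s$ have the following properties.*

1. *The sum $\sum(s^K+sZ)$ has bounded expectation and is at most $C+o(1)$. The martingales in (B5), and their quadratic variations, are $o(1)$.*
2. *If $t\le t'\le t_*$ and $\nu^K(t'-t)\le\epsilon$, then*
$$\tilde s_{t'}+u_{t'}^+\le C\big(\tilde s_t+u_t^++\epsilon^{1/K}\big)+o(1).$$

*Proof.* Below, $\Delta M$ stands for a linear combination of the martingale increments, with bounded predictable coefficients. For large $\Lambda_1$, (B5) gives
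$$\begin{aligned}\Delta\tilde s&\le-sZ+4KUs^K+Cs^{K+1}+C\nu\rho^{K-1}+\Delta M,\\ \Delta U&\le-|\nabla U|^2s^K+C(sZ+s^{K+1}+\nu\rho^{K-1})+\Delta M .\end{aligned}$$
Fix a large $\Lambda$. By (C4), $|\nabla U|^2-4K\Lambda U$ has a positive lower bound on $\mathcal K\cap\{U\le r_0\}$ if $r_0$ is small. Therefore
$$\Delta u\le-sZ-cs^K+C\nu\rho^{K-1}+\Delta M,\qquad\Delta\tilde s\le4Ks^Ku+C\nu\rho^{K-1}+\Delta M .\tag{B8}$$

Young's inequality gives $C\nu\rho^{K-1}\le\frac c2s^K+C'\nu^K$. Summing the first inequality bounds the expectation in (1).

Since $s\le\nu+s^K\nu^{1-K}$, we obtain $\mathbb E\,\nu^K\sum\rho=O(\nu)$. The variance bounds of Lemma B.2 and Doob's inequality then make the martingales $o(1)$. Summing again proves the rest of (1).

On a window as in (2), Hölder's inequality gives $\sum\nu\rho^{K-1}\le C\epsilon^{1/K}+o(1)$. The first inequality in (B8) gives $u\le u_t+C\epsilon^{1/K}+o(1)$ throughout the window. Insert this into the second and use (1). ∎

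Define the occupation measure
$$\Gamma^\nu=\nu^K\sum_{t<t_*}\delta_{(\nu^Kt,\,Q_t,\,Z_t,\,a_t)},$$
symmetrized under $a\mapsto-a$. By Lemma B.4,
$$\int a^{2K}d\Gamma^\nu\le C+o(1),\qquad\int Za^2\,d\Gamma^\nu=o(1).\tag{B9}$$

We use the subsequence criterion for convergence in probability. Pass to a subsequence along which the error terms converge almost surely, for countable dense families of test functions, and fix a sample point. By (B9), any further subsequence has one along which $\Gamma^\nu\to\Gamma$ weakly. Moments of $a$ of order below $2K$ then converge.

Let $\mu$ be the conditional law of $a$ under $\Gamma$, given the other coordinates. Put $\mathcal L\phi=T\phi''+f_Q'\phi'$. Call a smooth function $\phi$ *admissible* if it is even, nondecreasing in $|a|$, and constant for large $|a|$.

**Lemma B.5 (Balance of the amplitude).** *Almost everywhere, $\int\mathcal L\phi\,d\mu\le0$ for every admissible $\phi$.*

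*Suppose also that $\sum sZ+\max Z\to0$. Then $\mu\propto e^{f_Q/T}$ if $T>0$, and $\mu$ is supported on the critical points of $f_Q$ if $T=0$. In both cases,*
$$\int\big(af_Q'(a)+T\big)\,d\mu=0 .\tag{B10}$$

*Proof.* By (B6),
$$\mathbb E_t\phi(a_{t+1})=\phi((1+Z)a)+\nu^{K-1}\big[\mathcal L\phi(a)+\tfrac12TZ\phi''(0)+O(\sqrt Z|a|)+o(1)\big].$$
For large $|a|$ this is immediate, since $a_{t+1}/a_t$ is close to $1$. We also have $\phi''(0)\ge0$ and
$$0\le\phi((1+Z)a)-\phi(a)\le CZa^2 .$$

Let $\chi\ge0$ be a smooth function of $(\tau,Q,Z)$, and sum $\nu\Delta(\chi\phi)$. The boundary terms are $O(\nu)$. The terms containing $\Delta\chi$ contribute $o(1)$, by (B5) and Lemma B.4. The martingale part has variance $O(\nu)$. The term $\sqrt Z|a|$ contributes $o(1)$, by (B9). Thus
$$-C\Big(\sum sZ+\max Z\Big)-o(1)\le\int\chi\,\mathcal L\phi\,d\Gamma^\nu\le o(1).$$
This proves the first claim, with equality under the additional hypothesis.

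Every odd $\psi\in C_c^\infty$ is the derivative of a difference of two admissible functions. Equality therefore gives $\int(T\psi'+f_Q'\psi)\,d\mu=0$ for odd $\psi$. For even $\psi$, the same identity holds by symmetry.

So $T\mu'=f_Q'\mu$ in the sense of distributions, which gives the description of $\mu$. Letting $\psi$ approach $a$ gives (B10), since $\mu$ has a finite $2K$-th moment. ∎

**Lemma B.6 (Repelling amplitudes).** *In regime (PGD), $\Gamma$ gives no mass to $\{f_Q'(a)=0,\ f_Q''(a)>0\}$.*

*Proof.* Here $K=2$ and $Z=0$. Take $n>r+2$ in Lemma B.1, and fix a point $(q_*,a_*)$ of the set. Near it, the truncated map has the form
$$Q'=Q+O(\nu^2),\qquad a'=a+\nu\,k(Q,a,\nu),\qquad k(Q,a,0)=f_Q'(a).$$

There is a graph $a=\alpha(Q)=\sum_{i\le n}\nu^i\alpha_i(Q)$ that is invariant up to $O(\nu^n)$. Indeed, invariance reads $k(Q,\alpha,\nu)=[\alpha(Q')-\alpha(Q)]/\nu$. Order zero says that $\alpha_0$ is the branch of critical points through $(q_*,a_*)$. Order $i$ determines $f_Q''(\alpha_0)\alpha_i$ from the earlier terms.

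Put $D=a-\alpha(Q)$. Near $(q_*,a_*)$, the true iterates satisfy
$$D_{t+1}=(1+\nu k_t)D_t+\tilde n_t+o(\nu\sqrt{T_\nu}).$$
Here $\tilde n_t=O(\sqrt{\nu T_\nu})$ is conditionally centered, with variance $\nu T_\nu\sigma_t^2$. Both $k_t$ and $\sigma_t^2$ lie between positive constants.

Let $\Psi=\log(D^2+\Lambda_2T_\nu)$ and $y=D^2/(D^2+\Lambda_2T_\nu)$. For a large constant $\Lambda_2$, Taylor's formula gives
$$\mathbb E_t\Delta\Psi=\nu\Big[2k_ty+\frac{\sigma_t^2}{\Lambda_2}(1-y)(1-2y)+o(1)\Big]\ge c\nu .$$

Choose small intervals $I'\Subset I$ around $a_*$. Let $\chi_2$ be a cutoff supported inside $I$ and equal to $1$ near $\overline{I'}$. Let $\chi_1\ge0$ be supported so close to $q_*$ that $\alpha_0$ stays inside $I'$.

Sum the expectation of $\nu\Delta(\chi_1(Q)\chi_2(a)\Psi)$. Since $\Psi=O(\log(1/\nu))$, the boundary terms and the terms containing $\Delta\chi_1$ vanish in the limit. We get
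$$c\,\mathbb E\int_{a\in I'}\chi_1\,d\Gamma^\nu\le C\,\mathbb E\int_{a\in I\setminus I'}\chi_1\,d\Gamma^\nu+o(1).$$
The region on the right stays away from the critical points, so its mass tends to zero by Lemma B.5. Countably many such neighborhoods cover the set. ∎

**Lemma B.7 (The constraint).** *In every regime, $\Gamma$ is carried by $\{Z=0,\ U\le0\}$.*

*Proof.* By (B9), $a=0$ almost everywhere on $\{Z>0\}$.

**Regime (SGD).** An admissible $\phi$ with $\phi''(0)>0$ has $\mathcal L\phi(0)>0$. Lemma B.5 therefore excludes $Z>0$.

If $U>0$, take $\phi'(a)=e^{-f_Q(a)/T}\arctan a$. This decays rapidly, so it can be approximated by derivatives of admissible functions. But
$$\mathcal L\phi=\frac{Te^{-f_Q/T}}{1+a^2}>0,$$
which contradicts Lemma B.5.

**Regime (GD).** Let $s_*=(c_0\delta)^{1/(K-1)}$ with $c_0$ small, so that $\nu^2\ll s_*\le s_0$. By (B7), $s$ does not decrease while $s_*\le s\le2s_*$. One step cannot halve $s$. Hence $s_t\ge s_*$ throughout.

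Let $\phi$ be even, nondecreasing in $|a|$, smooth away from $0$, equal to $\log a^2$ for $|a|\le2$, and constant for $|a|\ge3$. By (B7),
$$\Delta\phi\ge\tfrac12Z\,\mathbf 1\{|a|\le1\}+\nu^{K-1}\big(\phi'f_Q'-o(1)\big).$$
The product $\phi'f_Q'$ is bounded and continuous, with value $4\delta_1$ at $a=0$. The function $\phi$ is bounded above, and $\phi(a_0)$ is bounded below. Summing gives
$$\tfrac12\nu^{1-K}\int_{|a|\le1}Z\,d\Gamma^\nu+\int\phi'f_Q'\,d\Gamma^\nu\le o(1).\tag{B11}$$
With (B9), this excludes $Z>0$.

Next, let $\chi(Q)\ge0$ be smooth and supported in $\{U\ge\epsilon\}$. On this set, (B7) shows that $s^{1-K}$ drops by at least $\epsilon/2$ whenever $s\le c\epsilon$. By Lemma B.4, there are only boundedly many steps with $s>c\epsilon$, and $\sum|\Delta Q|\le C$.

Since $s^{1-K}\le C/\delta$, summing $\Delta(\chi s^{1-K})$ gives $\int\chi\,d\Gamma^\nu\le C_\chi\nu^K/\delta\to0$.

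**Regime (PGD).** Apply Lemmas B.5 and B.6 to the quartic $f_Q$. Almost everywhere, either $a$ maximizes $f_Q$, or $a=0$ and $U_2>0\ge U_1$. The second alternative implies $\omega<0$. A nonzero maximizer requires $U_2\le0\le U_1$, which implies $\omega\ge0$. So $a=0$ on $\{\omega<0\}$, and it suffices to show that this set has no mass.

For small $r_0$, the sign conditions in (PGD) give
$$\Delta\omega\ge\nu^2(c-Ca^2)+\Delta M .$$
Apply the nonincreasing function $\chi(\omega)=\max(-\omega,0)^3$ to this lower bound and expand. The squares of the right side sum to $o(1)$. Since $\omega(p_0)\ge0$,
$$0\le\int\chi'(\omega)(c-Ca^2)\,d\Gamma=c\int\chi'(\omega)\,d\Gamma .$$
As $\chi'<0$ on $\{\omega<0\}$, this set is null. In particular, $\mu$ is supported on maximizers of $f_Q$. ∎

#### Main Proof

Let $\mathcal K$ be a compact neighborhood of $p_0$ in $N$. Along our subsequence, we may assume that $\nu^Kt_*\to\tau_\infty$.

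**Step 1: bursts remain small.** By Lemma B.7 and (B9), for each $\epsilon>0$ the number of times with $\tilde s+u^+>\epsilon$ is $o(\nu^{-K})$. Also $\tilde s_0+u_0^+\to0$. Every $t'\le t_*$ is thus preceded, within $\epsilon\nu^{-K}$ steps, by a time with $\tilde s+u^+\le\epsilon$. Lemma B.4 gives
$$\max_{t\le t_*}\,(s_t+Z_t+U_t^+)\to0 .\tag{B12}$$
Hence $\sum s^{K+1}\to0$. The last line of (B5) gives $\sum sZ\to0$, and so $\sum|e_t|\to0$.

**Step 2: the law of the amplitude.** The second part of Lemma B.5 now applies. It identifies $\mu$ in (SGD). Regime (PGD) was settled in Lemma B.7.

In (GD), $f_Q=\delta_1a^2+Ua^{2K}$ with $U\le0$. Every critical point is a maximizer, except $a=0$ when $\delta_1>0$. Inequality (B11) gives $4\delta_1\Gamma(a=0)\le0$, which removes this exception.

**Step 3: the multiplier lives on the edge.** Pass to a further subsequence along which the measures $\sum s_t^K\delta_{(\nu^Kt,Q_t)}$ converge. By Fatou's lemma, their limit is the $(\tau,Q)$-marginal of $a^{2K}\Gamma$ plus a nonnegative measure $B$. By (B12), $B$ is carried by $\{U\le0\}$.

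Sum the second line of (B5). The left side tends to zero, so
$$0=2\int\big(af_Q'(a)+T\big)\,d\Gamma+4K\int U\,dB .$$
The first integral vanishes by (B10). Therefore $B$ is carried by $\{U=0\}$.

**Step 4: there are no jumps.** Choose a smooth $\chi$ with $0\le\chi'\le1$, $\chi'(0)=1$ and $|\chi|\le\epsilon$. Sum $\Delta\chi(U)$ over a time interval $I$ whose endpoints are not atoms of $B$. We have $\sum|\Delta Q|^2\to0$, so the first line of (B5) gives
$$\int_I|\nabla U|^2dB\le2\epsilon+C\int_I(1+a^{2K-2})\,d\Gamma .$$
Let $\epsilon\to0$. The time marginal of $\Gamma$ is Lebesgue measure on $[0,\tau_\infty]$. By (C4), the time marginal of $B$ therefore has a density $\beta$.

**Step 5: passage to the limit.** The time marginals of $(1+a^{2K})\Gamma^\nu$ converge to an absolutely continuous measure. By (B5), the rescaled paths $Q_t$ are then asymptotically equicontinuous. A subsequence converges uniformly to a path $p$, and $\Gamma$ and $B$ are carried by its graph. Summing the first line of (B5) shows that $p$ is a flattening flow on $[0,\tau_\infty]$.

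By (B12), either $\tau_\infty=\tau_*$ or $p(\tau_\infty)\in\partial\mathcal K$. Enlarging $\mathcal K$ and $\tau_*$, and using Lemma B.3, constructs the maximal flow.

Now let $\mathcal K$ contain $p([0,\tau_*])$ in its interior. Then $\tau_\infty=\tau_*$, and all subsequential limits agree. Since $|\theta_t-Q_t|\le C\sqrt{\rho_t+Z_t}$, this proves (6). The convergence of the measures, together with $x_t=X_t+O(\rho_t)$, proves (7). ∎

### B.5 Proofs of Corollaries 4.4–4.6

**Corollary 4.4.** Here $U_0=R$ and $U_1\equiv\delta_1$. If $\delta_1=0$, then $c_2=0$ wherever $U_2<0$. So (5) becomes
$$\dot p=-\nabla R-c_2\nabla U_2,\qquad c_2\ge0,\qquad U_2\le0,\qquad c_2U_2=0,$$
which is the projected gradient flow.

If $\delta_1>0$ and $U_2<0$, the maximizers of $f_p$ satisfy $a^4=\delta_1^2/(4U_2^2)$. The gradient flow of $R+\delta_1^2/(4|U_2|)$ therefore solves (5). It cannot reach $U_2=0$, because its objective decreases. Lemma B.3 concludes the proof. ∎

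**Corollary 4.5.** The path determines $\mu_\tau$, and by (C4) it then determines $\beta$. The sum of $x_t^4$ over $|x_t|\le A\sqrt\nu$ converges to $\int_0^{\tau_*}\int_{|a|\le A}a^4\,d\mu_\tau\,d\tau$. Subtract this from (7) and let $A\to\infty$. When $U_2=0$, the profile $f_p$ is quadratic, so $\mu_\tau$ is Gaussian. ∎

**Corollary 4.6.** Let $G_{ij}=\langle\nabla U_i,\nabla U_j\rangle$ for $i,j\in\{1,2\}$. We first verify (PGD).

If $G_{12}(q)\le0$, every small $\varkappa>0$ satisfies both sign conditions at $q$. Otherwise, at $\varkappa=G_{12}/G_{22}$ we have
$$\langle\nabla\omega,\nabla U_2\rangle=0,\qquad\langle\nabla\omega,\nabla U_0\rangle=-c_1^*\det G/G_{22}<0,$$
so a slightly larger $\varkappa$ works. The conditions persist near $q$, and $\omega(p_0)>0$.

Along the flow, $\dot{\mathbf U}=G(c^*-c)$ and $c_1\le\sqrt{c_2}$. The second component of this equation gives
$$\int_0^\tau|c|\le C\big(\tau+\sup_{[0,\tau]}|\mathbf U|\big).\tag{B13}$$

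The function $\Phi_0$ is the support function of $\{c:c_1\ge0,\ c_2\ge c_1^2\}$, and $c^*$ is an interior point of this set. Hence, for some $\epsilon>0$,
$$\langle\mathbf U,c\rangle=\Phi_0(\mathbf U)\ge\langle\mathbf U,c^*\rangle+\epsilon|\mathbf U| .$$
The quantity $V=(\mathbf U^\top G^{-1}\mathbf U)^{1/2}$ therefore satisfies
$$\dot V\le-\epsilon'+C(1+|c|)V$$
wherever $V>0$, with $\epsilon'>0$.

By (B13) and Grönwall's inequality, $V$ stays $O(V(0))$ and vanishes within time $O(V(0))$. By (B13) again, the path moves only $O(V(0))$ in that time, so it remains in the neighborhood. The same differential inequality then keeps $V$ at zero. Thus $\dot{\mathbf U}=0$ and $c=c^*$. ∎
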